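# The Worst-Case Error Exponent of LP-Decoded Repeat-Accumulate Codes of Given Girth and Large Repetition Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the girth-based error bound of Goldenberg and Burshtein for repeat-accumulate (RA) codes under linear-programming (LP) decoding can be improved. Consider a memoryless, binary-input, output-symmetric (MBIOS) channel whose log-likelihood ratio $\gamma$ has finite mean $\mu>0$, and put

$$A=-\int_0^1\ln\mathbb E e^{-t\gamma}\,dt,\qquad E_q=\sqrt{2\mu Aq}.$$

For every $q\ge3$, large $g$, and every multiple $n\ge q^g$ of $q$, we construct an RA($q$) code of length $n$ and girth at least $g$ whose word error probability is at least $\frac12\min\{1,ne^{-(1+o(1))E_qg}\}$. Conversely, under a condition on the channel, every interleaver of girth at least $g\ge(\ln q)^2$ gives error probability at most $ne^{-(1-o(1))E_qg}$ as $q\to\infty$. The condition is necessary apart from a boundary case, and it holds on the binary symmetric channel for $p\le0.16$. Under maximum-likelihood decoding, the corresponding exponent is asymptotically linear in $q$.

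*Keywords:* Repeat-accumulate codes, linear-programming decoding, girth, error exponent, lower bound.

## I. Introduction

Repeat-accumulate codes [2] were the first codes for which LP decoding was analyzed. Feldman and Karger [3], [4] showed that an RA(2) code has an inverse-polynomial word error probability (WEP) at low noise, provided that a certain auxiliary graph has logarithmic girth. Halabi and Even [5] sharpened that bound.

Goldenberg and Burshtein [1] treated all even repetition degrees $q$. They constructed interleavers of girth $\lfloor\log_qn\rfloor-1$, and their bound for girth $g$ gives

$$\mathrm{WEP}\le n\big((2q-1)Z\big)^{g/2},\tag{1}$$

where $Z$ is the Bhattacharyya parameter of the channel. Even and Halabi [6] rederived these results by local optimality. We know of no later improvement of (1) for $q\ge4$, and of no converse.

As observed in [1], the bound deteriorates as the rate is lowered. On any fixed channel with $Z>0$ it is vacuous for large $q$. For irregular codes it is governed by the largest degree. Since the proof uses only the girth of the interleaver, it is natural to ask for the best bound that follows from girth alone.

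We answer this question asymptotically in $q$, for channels whose log-likelihood ratio has a finite positive mean.

- For every $q\ge3$, no bound based only on girth can have an exponent, per unit of girth, larger than $E_q=\sqrt{2\mu Aq}$ (Theorem 2). The examples are possible outputs of the construction in [1], so the inverse-polynomial decay proved there cannot be replaced by a faster one.
- If a channel parameter $\kappa$ is positive, every interleaver of girth at least $g\ge(\ln q)^2$ attains the exponent $(1-o(1))E_q$ as $q\to\infty$ (Theorem 3). The degree may be odd. Irregular codes with degrees in $[q,Q]$ are covered when $g\ge(\ln Q)^2$. If $\kappa<0$, LP decoding fails for all interleavers.
- Under maximum-likelihood (ML) decoding, the worst-case exponent is $(1+o(1))\frac q2\ln\frac1Z$ for large $q$ and $g$ (Theorem 4). The square root is therefore caused by the relaxation.

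Several of our tools have precedents. The interleaver is completed by the Erdős–Sachs switching argument [7], as in [1]. The upper bound uses a dual witness, as in [8], built by a recursion with geometric weights in the spirit of the LDPC analyses [9], [10]. The integral $A$ also governs the area under a random-walk excursion, as shown by Duffy and Meyn [11]. The new elements are a family of nested error events and a dual witness that matches their exponent.

Section II sets up the notation. Sections III and IV prove the lower and upper bounds. Section V compares them with (1) and with ML decoding, and Section VI is a summary. Three proofs are deferred to the appendices.

## II. Preliminaries

We describe an RA code by its auxiliary graph [1], [4]. The *positions* $1,\dots,n$ lie on a line, and the *Hamiltonian edge* $(l,l+1)$ represents the $l$th accumulator output. The interleaver partitions the positions into *hyperedges*, one for each information bit. We write $X(i)$ for the hyperedge containing $i$, and $q_i=|X(i)|$. In an RA($q$) code, every $q_i$ equals $q$. As in the linear program of [1], the accumulator ends in the zero state. If some degree is odd, this imposes one parity condition on the information word.

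By symmetry we assume that the zero word is sent [4]. Edge $(l,l+1)$ has cost $\gamma_l$, its log-likelihood ratio (LLR). These costs are i.i.d. copies of a variable $\gamma$, and we extend them to an i.i.d. sequence indexed by $\mathbb Z$. The *atom path* between $i<j$ has cost

$$c(i,j)=c(j,i)=\gamma_i+\dots+\gamma_{j-1}.$$

Throughout the paper we assume $0<\mu=\mathbb E\gamma<\infty$. Define

$$\psi(t)=-\ln\mathbb Ee^{-t\gamma},\qquad A=\int_0^1\psi(t)\,dt,\qquad Z=e^{-\psi(1/2)},\qquad E_q=\sqrt{2\mu Aq}.$$

The function $\psi$ is concave on $[0,\infty)$, where it may equal $-\infty$ for $t>1$. Channel symmetry gives $\Pr(\gamma<0)>0$ and $\psi(t)=\psi(1-t)$ on $[0,1]$. Also $\psi(0)=0$ and $\psi'(0)=\mu$. Hence $\psi$ is $\mu$-Lipschitz on $[0,1]$, and

$$0\le\psi(t)\le\mu\min(t,1-t)\quad(0\le t\le1),\qquad 0<A\le\mu/4.$$

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Since $\mathbb Ee^{-\gamma}=1$, we have $\mathbb Ee^{\gamma^-}\le2$.

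### A. The linear program

The RALP decoder [4] finds a unit flow of minimum cost across the accumulator trellis. The flow must be *agreeable*: for each hyperedge $X$, the flow on input-1 edges has the same value $x_X$ at all positions of $X$. The following lemma is a form of Feldman's hyperpromenade criterion and its dual.

**Lemma 1.**

(a) Suppose there are weights $z_{ij}=z_{ji}\ge0$, $i\ne j$, such that $\sum_jz_{ij}$ is constant on each hyperedge and $\sum_{i<j}z_{ij}c(i,j)<0$. Then the decoder fails.

(b) Suppose there are numbers $\Phi_i$ such that $\Phi_i+\Phi_j\le c(i,j)$ for all $i\ne j$, and $\sum_{i\in X}\Phi_i>0$ for every hyperedge $X$. Then the decoder succeeds.

*Proof.* (a) Send a small multiple of $z_{ij}$ along the trellis path with input ones at $i$ and $j$, and send the rest along the zero path. This flow is agreeable and has negative cost.

(b) A trellis path with input ones at $i_1<i_2<\cdots$ costs $c(i_1,i_2)+c(i_3,i_4)+\cdots\ge\sum_m\Phi_{i_m}$. A flow is a convex combination of paths, so an agreeable flow costs at least $\sum_Xx_X\sum_{i\in X}\Phi_i$. This is positive unless the flow is the zero path. ∎

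### B. Girth

Replace each hyperedge by a star, with a new *center* joined to each of its positions by a *leg* of length $1/2$. Hamiltonian edges have length 1. The *girth* is the length of a shortest cycle in this graph. This agrees with the definition in [1].

**Lemma 2.** Let the girth be at least $g$. If positions $i$ and $j$ are joined by a non-backtracking walk of length $L$ that visits a center, then $|i-j|\ge g-L$. In particular, distinct positions of a hyperedge differ by at least $g-1$.

*Proof.* The walk and the atom path are distinct non-backtracking walks with the same ends, so their union contains a cycle. ∎

### C. A condition on the channel

For $m\ge2$, let $f_m$ be the minimum cost of a fractional perfect matching of $\{1,\dots,m\}$ with costs $c(i,j)$. Define

$$\kappa=\inf_{m\text{ even}}\frac{\mathbb Ef_m}{m}.$$

**Proposition 1.** If $\kappa<0$, then $\mathrm{WEP}\to1$ as $n\to\infty$, uniformly over all RA codes. We have $\kappa>0$ on the binary symmetric channel (BSC) with $0<p\le0.16$, and on the binary-input AWGN channel with $0<\sigma\le0.75$.

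*Proof.* Suppose $\mathbb Ef_m<0$. Cut the line into blocks of length $m$ and one block with length in $[m,2m)$, and take an optimal matching in each. By the law of large numbers, the total cost is negative with probability tending to one. Lemma 1(a) then applies to every interleaver.

For the second claim, the numbers $a_i=\frac12\inf_{j\in\mathbb Z\setminus\{i\}}c(i,j)$ satisfy $a_i+a_j\le c(i,j)$. Thus $2\kappa\ge\mathbb E\min(\xi,\xi')$, where $\xi,\xi'$ are independent copies of $\inf_{k\ge1}(\gamma_1+\dots+\gamma_k)$.

On the BSC, rescale the costs to $\pm1$. Then $\Pr(\xi=1)=1-2p$, and $\Pr(\xi\le-a)=(p/(1-p))^a$ for integers $a\ge1$. This gives

$$\mathbb E\min(\xi,\xi')=(1-2p)^2-\frac{2p-p^2}{1-2p},$$

which is positive for $p\le0.16$.

On the AWGN channel, rescale the costs to $\mathcal N(1,\sigma^2)$. Then $\xi=\gamma_1-W$ with $W\ge0$, and the maximal inequality gives $\Pr(W>x)\le e^{-2x/\sigma^2}$. Hence $\mathbb E\min(\xi,\xi')\ge1-\sigma/\sqrt\pi-\sigma^2$, which is positive for $\sigma\le0.75$. ∎

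## III. A Lower Bound for RA($q$) Codes of Given Girth

Put $\ell=\lceil g/2\rceil$. A *braid* consists of positions $p_1<\dots<p_{2q}$ with $p_{k+1}-p_k=\ell$, such that the odd-indexed positions form one hyperedge and the even-indexed positions form another. Large girth is compatible with having many braids.

**Theorem 1.** Fix $q\ge3$. For all sufficiently large $g$ and every multiple $n\ge q^g$ of $q$, there is an RA($q$) code of length $n$ that contains $\lfloor n/(2q\ell)\rfloor$ braids on disjoint intervals and has girth at least $g$. The girth remains at least $g$ when the edge $(n,1)$ is added.

The proof is in Appendix A.

A codeword pairs the positions of a braid in consecutive order. The LP may also pair them in nested order, so that one burst of noise is counted many times.

**Theorem 2.** Fix $q\ge3$, the channel, and $\epsilon>0$. For all sufficiently large $g$, the codes of Theorem 1 satisfy

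$$\mathrm{WEP}\ge\tfrac12\min\{1,\;ne^{-(1+\epsilon)E_qg}\}.$$

*Proof.* Let $\rho=\sqrt{q\mu/(2A)}\ge1$ and $r=\min(q,\lfloor\rho\rfloor)$. In a braid, give weight one to the atom paths

$$(p_k,p_{2r+1-k}),\quad1\le k\le r,\qquad\text{and}\qquad(p_{2k-1},p_{2k}),\quad r<k\le q.$$

Each position of the braid is an endpoint exactly once. By Lemma 1(a), decoding fails if the total cost is negative.

The nested paths cover $2r-1$ segments of length $\ell$, with multiplicities $1,2,\dots,r,\dots,2,1$. Another $q-r$ segments are covered once. The total cost is therefore a sum of $\ell$ i.i.d. copies of a variable $Y$ with $\mathbb EY>0$, $\Pr(Y<0)>0$, and

$$-\ln\mathbb Ee^{-sY}=T(s)+(q-r)\psi(s),\qquad T(s)=\psi(rs)+2\sum_{m=1}^{r-1}\psi(ms).$$

We claim that

$$T(s)+(q-r)\psi(s)\le2E_q\qquad\text{for all }s\ge0.\tag{2}$$

Let $y(u)$ be the number of $m\in\{1,\dots,r\}$ with $m-\frac12>u$. Then $T(s)=2\int_0^\rho\psi(sy(u))\,du$. Bound the integrand by the tangent to $\psi$ at $t=1-u/\rho$:

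$$\psi(sy(u))\le\psi(t)-t\psi'(t)+sy(u)\psi'(t).$$

We have $\int_0^1(\psi(t)-t\psi'(t))\,dt=2A$ and $\int_0^v\psi'(1-u/\rho)\,du=-\rho\psi(v/\rho)$. Hence

$$T(s)\le4\rho A-2s\rho\sum_{m=1}^r\psi\Big(\frac{m-1/2}{\rho}\Big).$$

Since $4\rho A=2E_q$, this proves (2) when $r=q$. Otherwise $r=\lfloor\rho\rfloor$, and concavity gives

$$2\rho\sum_{m=1}^r\psi\Big(\frac{m-1/2}{\rho}\Big)\ge2\rho^2\int_0^{r/\rho}\psi\ge2\rho^2A-\mu(\rho-r)^2\ge(q-1)\mu.$$

Together with $(q-r)\psi(s)\le(q-1)\mu s$, this proves (2).

By Cramér's theorem [12], the probability $P$ that the $\ell$ copies of $Y$ have a negative sum satisfies

$$\ln P=-\ell\sup_{s\ge0}\big(-\ln\mathbb Ee^{-sY}\big)+o(\ell)\ge-E_qg-o(g).$$

The $N=\lfloor n/(2q\ell)\rfloor$ braids involve disjoint edges, so

$$\mathrm{WEP}\ge1-(1-P)^N\ge\tfrac12\min(1,NP).$$

Since $N=ne^{-o(g)}$, the theorem follows. ∎

The interleaver $\pi_E$ of [1] is built on an $n$-cycle. As long as it can, the construction adds a hyperedge on an arbitrary set of $q$ free positions at mutual distance at least $g-1$. Adding the hyperedges of Theorem 1 one at a time is a valid run of that construction. Thus Theorem 2 applies to a legitimate choice of $\pi_E$.

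## IV. A Matching Upper Bound for Every Interleaver

**Theorem 3.** Suppose $\kappa>0$. For every $\epsilon>0$ there is a $q_0$, depending only on $\epsilon$ and the channel, with the following property. If an RA code has all its repetition degrees in $[q,Q]$ with $q\ge q_0$, and its girth is at least an integer $g\ge(\ln Q)^2$, then

$$\mathrm{WEP}\le ne^{-(1-\epsilon)E_qg}.$$

We construct the potentials of Lemma 1(b) in three stages. Local potentials handle the short atom paths. We then lower them near rare bursts of noise, to handle the long atom paths. Finally, a recursion restores the sum on each hyperedge, using the slack left in the atom-path constraints.

Fix $0<\epsilon\le1/10$. We prove the bound with $5\epsilon$ in place of $\epsilon$. In this section, constants depend only on $\epsilon$ and the channel. The notation $o(\cdot)$ refers to $q\to\infty$, uniformly in $Q$, $g$ and the code, and $q$ is assumed large. Then $g$ is large as well.

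Put $\nu=(1-\epsilon)\mu$, and fix $\tau\in(0,1)$ with $\eta=\psi(\tau)-\tau\nu>0$. The Chernoff bound gives

$$\Pr(\gamma_1+\dots+\gamma_k<\nu k+x)\le e^{\tau x-\eta k}.\tag{3}$$

### A. Local potentials

**Lemma 3.** There are positive constants $\delta\le\epsilon\mu$, $s$, $M$ and $b_0$ with the following property. Let $F(x)=\delta x$ for $x<b_0$, and $F(x)=\nu x$ for $x\ge b_0$. For every integer $b\ge b_0$ there are random variables $\varphi_i$ such that:

1. $\varphi_i\le M$, and $\varphi_i$ depends only on the $\gamma_l$ with $|l-i|\le b$;
2. $\mathbb Ee^{-s\varphi_i}\le1$;
3. $\varphi_i+\varphi_j+F(|i-j|)\le c(i,j)$ whenever $0<|i-j|\le b$.

The proof is in Appendix B. It is the only place where the hypothesis $\kappa>0$ is needed.

We take $b=\lfloor\epsilon g/8\rfloor$, and set

$$J=\lceil\log_2g\rceil,\qquad L_1=\frac{(1-\epsilon)g}2,\qquad L_j=\epsilon g2^{-j-1}\ \ (j\ge2),\qquad\alpha_j=\delta2^{-j-3}.$$

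For each position $i$, define sets of positions by

$$\Omega_1(i)=X(i),\qquad\Omega'_j(i)=\bigcup_{0<|i'-i|<L_j}\Omega_j(i'),\qquad\Omega_{j+1}(i)=\bigcup_{i'\in X(i)\setminus\{i\}}\Omega'_j(i').$$

For $j\le J$ we have $|\Omega_j(i)|\le(Qg)^J=e^{o(g)}$, because $\ln Q\le\sqrt g$.

**Lemma 4.** Let $j\le J$, and let $i\ne i'$ belong to the same hyperedge. If $p\in\Omega'_j(i)$ and $p'\in\Omega'_j(i')$, then $|p-p'|>\epsilon g/4\ge2b$.

*Proof.* By induction, each point of $\Omega'_j(i)$ is reached from $i$ by a non-backtracking walk that starts with a Hamiltonian edge and has length at most

$$L_1+\dots+L_j+j\le g/2-\epsilon g/4+J.$$

Join the walks to $p$ and $p'$ through the center of $X(i)$. Lemma 2 gives $|p-p'|\ge\epsilon g/2-2J-1>\epsilon g/4$. ∎

### B. Bursts of noise

Put $h=g-1$, and divide $\mathbb Z$ into *cells* $C_k=\{kh,\dots,kh+h-1\}$. Distinct positions of a hyperedge lie in distinct cells. The next lemma produces the constant $E_q$.

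**Lemma 5.** Except with probability at most $\frac12ne^{-(1-5\epsilon)E_qg}$, there are numbers $d_i\ge0$, constant on each cell, such that:

1. For all positions $i\ne j$,
$$(\varphi_i-d_i)+(\varphi_j-d_j)+F(\min(|i-j|,g))\le c(i,j).\tag{4}$$
2. For every $i$ and $j\le J$, the values of $d$ on the cells meeting $\Omega_j(i)$, counted once per cell, sum to at most $(1-3\epsilon)\mu qg/4$.

*Proof.* Call an interval $[i,j]\subseteq[1,n]$ *deficient* if $j-i>b$ and $c(i,j)<2M+\nu(j-i)$. A cell is *bad* if it meets a deficient interval. A *cluster* is a maximal run of consecutive bad cells. Write

$$G_k=\sum_{l\in C_k}\gamma_l,\qquad N_k=\sum_{l\in C_k}\gamma_l^-,\qquad w_{kk'}=-\sum_{k<m<k'}G_m\quad(k<k').$$

On each cluster, choose numbers $u_k\ge0$ of minimum sum subject to $u_k+u_{k'}\ge w_{kk'}$ for $k<k'$. Put $d_i=u_k+N_k+\mu g$ on a bad cell $C_k$, and $d_i=0$ elsewhere.

*Part 1.* For $|i-j|\le b$, inequality (4) follows from Lemma 3. For a longer interval that is not deficient, it follows from $\varphi\le M$ and $F(x)\le\nu x$. A deficient interval has its ends in cells $C_k,C_{k'}$ of one cluster, possibly with $k=k'$. Therefore

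$$c(i,j)\ge-u_k-u_{k'}-N_k-N_{k'}=2\mu g-d_i-d_j.$$

This implies (4), since $2\mu g\ge2M+\nu g$.

*Part 2.* Fix $\Omega=\Omega_j(i)$, and let $R=\lceil(2+384/(\eta\epsilon))E_q\rceil=O(\sqrt q)$. Let $\mathcal N$ be the set of cells within $R$ cells of one that meets $\Omega$. Then $|\mathcal N|=e^{o(g)}$, so $\mathcal N$ has $e^{o(E_qg)}$ subsets of size at most $R$. For a fixed such subset $\mathcal K$, we bound the probabilities of three events.

*(a) $|\mathcal K|=R$ and all its cells are bad.* Take a minimal family of deficient intervals meeting all these cells. An interval of length $x>b$ meets at most $x/h+2\le3x/b$ cells, so the total length is at least $Rb/3$. Order the intervals from left to right. By minimality, the odd-numbered ones are pairwise disjoint, and so are the even-numbered ones. Hence there are disjoint deficient intervals, each meeting a cell of $\mathcal K$, with total length at least $Rb/6$.

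At most $x+h$ intervals of length $x$ meet a given cell. By (3) and independence, the probability of (a) is at most

$$e^{-\eta Rb/12}\exp\Big(R\sum_{x>b}(x+h)e^{2\tau M-\eta x/2}\Big)\le e^{-(2-o(1))E_qg},$$

where we used $b\ge\epsilon g/16$.

*(b) $\sum_{k\in\mathcal K}N_k>2Rg$.* Since $\mathbb Ee^{\gamma^-}\le2$, this has probability at most $2^{Rg}e^{-2Rg}\le e^{-2E_qg}$.

*(c) Some fractional matching $z$ on $\mathcal K$ has $\sum_{k<k'}z_{kk'}w_{kk'}\ge ah$, where $a=(1-4\epsilon)\mu q/4$.* Here a fractional matching has nonnegative weights with total at most one at each cell. It suffices to consider vertices of the fractional matching polytope. These are half-integral [13, Ch. 30], so there are at most $(R+1)^{2R}=e^{o(E_qg)}$ of them.

Fix such a $z$, and put $y_m=\sum_{k<m<k'}z_{kk'}$. Then $\sum z_{kk'}w_{kk'}=-\sum_my_mG_m$. The sequence $y$ is nonnegative and finitely supported, and $|y_{m+1}-y_m|\le1$. We may assume $H=\max_my_m>0$. The Chernoff bound with parameter $1/H$ gives

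$$\Pr\Big(-\sum_my_mG_m\ge ah\Big)\le\exp\Big(-h\Big[\frac aH+\sum_m\psi(y_m/H)\Big]\Big).\tag{5}$$

For each integer $0\le v<\lfloor H\rfloor$, the sequence takes a value in $[v,v+1)$ on each side of a maximizer. The corresponding term $\psi(y_m/H)$ is at least $\int_v^{v+1}\psi(x/H)\,dx-\mu/H$. All other terms are nonnegative. As $\psi\le\mu/2$, we obtain $\sum_m\psi(y_m/H)\ge2HA-3\mu$. The bracket in (5) is thus at least

$$\frac aH+2HA-3\mu\ge\sqrt{8Aa}-3\mu\ge(1-4\epsilon)E_q-3\mu.$$

Take a union bound over $z$, $\mathcal K$ and the at most $nJ$ sets $\Omega$. The probability that any of (a)–(c) occurs is at most $ne^{-(1-4\epsilon-o(1))E_qg}$, which is within the stated bound.

Suppose none occurs. Let $\mathcal K^*$ consist of the cells of all clusters that meet $\Omega$. A cluster that meets $\Omega$ and leaves $\mathcal N$ contains $R$ cells of $\mathcal N$. So the failure of (a) gives $\mathcal K^*\subseteq\mathcal N$ and $|\mathcal K^*|<R$.

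By LP duality on each cluster, $\sum_{k\in\mathcal K^*}u_k$ is the $w$-weight of a fractional matching on $\mathcal K^*$. It is therefore less than $ah$. The sum in Part 2 is then at most

$$ag+2Rg+\mu Rg\le(1-3\epsilon)\mu qg/4,$$

because $R=O(\sqrt q)$. ∎

### C. Restoring the hyperedge sums

*Proof of Theorem 3.* Given a demand $D_X\ge0$ for each hyperedge, define

$$\lambda_1(i)=\frac{D_{X(i)}}{q_i},\qquad r_j(i)=\max_{0<|i'-i|<L_j}\big(\lambda_j(i')-\alpha_j|i'-i|\big)^+,$$

$$\lambda_{j+1}(i)=\frac1{q_i-1}\sum_{i'\in X(i)\setminus\{i\}}r_j(i'),\qquad\Delta_i=\sum_{j=1}^J\big(\lambda_j(i)-r_j(i)\big).$$

An empty maximum is zero. In particular $r_J=0$, since $L_J<1$. The sums of $\lambda_{j+1}$ and $r_j$ over a hyperedge are equal, so telescoping gives

$$\sum_{i\in X}\Delta_i=D_X.\tag{6}$$

For $x=|i-i'|>0$, the definitions give

$$\lambda_j(i)-r_j(i')\le\begin{cases}\alpha_jx,&x<L_j,\\ \lambda_j(i),&x\ge L_j.\end{cases}\tag{7}$$

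Thus the left side of (7) is at most $\alpha_j\min(x,g)$ whenever

$$\lambda_j(i)\le\alpha_jL_j.\tag{8}$$

Note that $\alpha_jL_j\ge\delta\epsilon g4^{-j}/16$ for all $j\ge1$. We run the recursion twice.

*First run: $D_X=(\sum_{i\in X}\varphi_i)^-$.* Put $s_j=sq(q-1)^{j-1}$. We claim that $\mathbb Ee^{s_j\lambda_j(i)}\le2$ for all $i$ and $j\le J$.

The $\varphi_i$ on one hyperedge are independent, since $g-1>2b$. Hence $\mathbb Ee^{sD_X}\le1+\prod_{i\in X}\mathbb Ee^{-s\varphi_i}\le2$, which gives the case $j=1$.

Assume the claim for $j$. Bounding the maximum by a sum and using $s_j\alpha_j\ge s\delta q/16$, we get

$$\mathbb Ee^{s_jr_j(i)}\le1+4\sum_{x\ge1}e^{-s_j\alpha_jx}\le1+\frac1{2q}.$$

The variable $r_j(i)$ depends only on the $\varphi_p$ with $p\in\Omega'_j(i)$. By Lemma 4, the summands defining $\lambda_{j+1}(i)$ are independent. Jensen's inequality with exponent $(q-1)/(q_i-1)\le1$ now gives

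$$\mathbb Ee^{s_{j+1}\lambda_{j+1}(i)}\le\Big(1+\frac1{2q}\Big)^{q-1}<2.$$

This proves the claim. For $q\ge5$ we have $s_j\alpha_jL_j\ge s\delta\epsilon qg/64$. By Markov's inequality, (8) holds for all $i$ and $j\le J$, except with probability at most

$$2nJe^{-s\delta\epsilon qg/64}\le\tfrac12ne^{-E_qg}.$$

*Second run: $D_X=\sum_{i\in X}d_i$, on the event of Lemma 5.* Part 2 of that lemma gives

$$\lambda_1(i)\le(1-3\epsilon)\mu g/4.\tag{9}$$

For each $i$ and $j\le J$, there is a set $S\subseteq\Omega_j(i)$, whose points differ pairwise by more than $\epsilon g/4$, such that

$$\lambda_j(i)\le\frac1{q(q-1)^{j-1}}\sum_{p\in S}d_p.$$

For $j=1$ take $S=X(i)$. For the induction step, take the set belonging to a maximizer in each nonzero $r_j(i')$, $i'\in X(i)\setminus\{i\}$. Their union is separated by Lemma 4.

A cell contains at most $5/\epsilon$ points of $S$. Lemma 5 therefore gives

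$$\lambda_j(i)\le\frac{5\mu g}{4\epsilon(q-1)^{j-1}}.$$

This implies (8) for all $j\ge2$ once $q-1\ge\max\{4,\,320\mu/(\delta\epsilon^2)\}$.

*The witness.* Let $\Delta^{(1)}$ and $\Delta^{(2)}$ be the results of the two runs, and set

$$\Phi_i=\varphi_i-d_i+\Delta_i^{(1)}+\Delta_i^{(2)}+\delta/4.$$

By (6), the sum of $\Phi$ on every hyperedge is positive.

Let $x=|i-i'|>0$. Apply (7) in both directions and to both runs, using (8), (9) and $\sum_j\alpha_j\le\delta/8$. The last three terms of $\Phi_i$ and $\Phi_{i'}$ total at most

$$\delta\min(x,g)+\mathbf 1\{x\ge L_1\}\,(1-3\epsilon)\mu g/2.$$

This is at most $F(\min(x,g))$, because $L_1\ge b_0$ and

$$(\nu-\delta)L_1\ge(1-2\epsilon)(1-\epsilon)\mu g/2\ge(1-3\epsilon)\mu g/2.$$

By (4), $\Phi_i+\Phi_{i'}\le c(i,i')$, and Lemma 1(b) shows that decoding succeeds. The two exceptional probabilities sum to at most $ne^{-(1-5\epsilon)E_qg}$. ∎

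## V. Discussion and Numerical Results

Substituting the girth used in [1] into Theorems 2 and 3 gives the following.

**Corollary 1.** Suppose $\kappa>0$, and fix $\epsilon>0$ and a sufficiently large $q$. For all large multiples $n$ of $q$, the largest WEP among RA($q$) codes of length $n$ and girth at least $\lfloor\log_qn\rfloor-1$ lies between

$$n^{1-(1+\epsilon)E_q/\ln q}\qquad\text{and}\qquad n^{1-(1-\epsilon)E_q/\ln q}.$$

The BSC threshold in [1] is $q^{-4}(4q-2)^{-2}$, which equals $2\cdot10^{-5}$ at $q=4$ and then decreases. By Corollary 1, the same interleavers give vanishing error probability at $p=0.16$ for all sufficiently large $q$. For irregular codes, the exponent in Theorem 3 depends on the smallest degree.

Girth guarantees much more under ML decoding.

**Theorem 4.** Fix the channel and $0<\epsilon<1$. For all sufficiently large $q$ and $g$, every RA($q$) code of girth at least $g$ satisfies

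$$\mathrm{WEP}_{\rm ML}\le nZ^{(1-\epsilon)qg/2}.$$

For each fixed $q\ge3$ and large $g$, the codes of Theorem 1 satisfy $\mathrm{WEP}_{\rm ML}\ge\frac12\min\{1,nZ^{(1+\epsilon)qg/2}\}$.

The proof is in Appendix C.

For large $q$, choose $\alpha$ with $\max(\ln q,2E_q)<\alpha<\frac q4\ln\frac1Z$, and let $n=q\lceil e^{\alpha g}\rceil$. As $g\to\infty$, the codes of Theorem 1 have vanishing ML error probability, while the RALP decoder fails with probability at least $1/2$.

Table I collects the exponents. On the AWGN channel, $\mu=2/\sigma^2$ and $\psi(t)=\mu t(1-t)$, so $A=\mu/6$.

**Table I.** Exponents $E$ in $\mathrm{WEP}\approx ne^{-Eg}$. The last two rows are asymptotically exact for large $q$ and $g$.

| | General channel | AWGN channel |
|---|---|---|
| Bound (1), $q$ even | $\frac12\ln\frac1Z-\frac12\ln(2q-1)$ | $\frac1{4\sigma^2}-\frac12\ln(2q-1)$ |
| LP, worst interleaver, $\kappa>0$ | $\sqrt{2\mu Aq}$ | $\frac2{\sigma^2}\sqrt{q/3}$ |
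| ML, worst interleaver | $\frac q2\ln\frac1Z$ | $\frac q{4\sigma^2}$ |

Our bounds meet only as $q\to\infty$, and we have not estimated $q_0$. The exact exponent for a fixed small $q$ remains open. It is at most the smaller of $E_q$ and $\frac q2\ln\frac1Z$, and on the AWGN channel the second quantity is smaller for $q\le21$. We do not treat $\kappa=0$, or channels with infinite mean LLR such as the erasure channel. Finally, the lower bound concerns what girth guarantees. It does not limit interleavers chosen by additional criteria.

## VI. Summary

For channels with finite mean LLR and $\kappa>0$, we have found the best error exponent that girth guarantees for LP decoding of RA codes of large degree $q$. It is asymptotic to $\sqrt{2\mu Aq}$. Nested atom paths on two alternating hyperedges show that it cannot be larger, and a dual witness attains it for every interleaver of sufficiently large girth.

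## Appendix A: Proof of Theorem 1

Close the line into an $n$-cycle, and let $N=\lfloor n/(2q\ell)\rfloor$. Mark the positions $\ell,2\ell,\dots,2qN\ell$, and place a braid on each successive group of $2q$ marked positions. Cyclically consecutive marked positions belong to different hyperedges. Every cycle therefore traverses at least two gaps between marked positions, and has length at least $2\ell\ge g$.

We add the other hyperedges while preserving the braids and the girth. First we bound the size of a ball at any stage. Let $a_t$ and $b_t$ count the non-backtracking walks of integer length $t$ from a given position that end with a Hamiltonian edge and with a leg, respectively. Then

$$a_{t+1}\le a_t+2b_t,\qquad b_{t+1}\le(q-1)a_t.$$

The growth rate is at most $(1+\sqrt{8q-7})/2$, which is less than $q$ for $q\ge3$. A ball of radius $g+1$ thus contains $o(q^g)=o(n)$ positions as $g\to\infty$.

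Call a position *free* if it lies in no hyperedge. The number of free positions is a multiple of $q$. If $q$ free positions are at mutual distance at least $g$, add a star on them.

Otherwise, take a maximal set of free positions at mutual distance at least $g$, and extend it to $q$ free positions $v_1,\dots,v_q$. Every free position is at distance less than $g$ from some $v_k$. At most $n/2$ positions are marked. By the ball estimate, we can greedily choose unmarked positions $s_1,\dots,s_q$ at distance at least $g+1$ from each other and from all the $v_k$. None of them is free. Let $o_k$ be the center adjacent to $s_k$. These centers are distinct and do not belong to braids.

Delete the legs $s_ko_k$, add the legs $v_ko_k$, and add a new star on $s_1,\dots,s_q$. A cycle using a new leg passes through some $s_k$ or $o_k$, and that vertex meets only one new leg. From there, the cycle follows a path of retained edges to a different vertex among the $v_j$, $s_j$ and $o_j$.

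If this path joins $s_k$ and $o_k$, it has length at least $g-\frac12$, by the previous girth bound. In all other cases it has length at least $g$, by the choice of the $s_j$. Including the new leg, the cycle has length at least $g$.

Each step removes $q$ free positions. When none remain, delete the edge $(n,1)$. ∎

## Appendix B: Proof of Lemma 3

*Bounded potentials on a block.* Choose an even $w\ge4$ with $\mathbb E|\gamma|/(w-2)\le\kappa/4$. Then choose $M>0$ with

$$\mathbb E\big(|\gamma_1|+\dots+|\gamma_{w-1}|-M\big)^+\le\kappa/4.$$

Let $m$ be a multiple of $w$. LP duality gives numbers $a_1,\dots,a_m$ with $a_i+a_j\le c(i,j)$ and $\sum_ia_i=f_m$. We take the optimal solution of least Euclidean norm, which is a measurable function of $\gamma_1,\dots,\gamma_{m-1}$.

Split the block into windows of $w$ positions. In one window, let $V$ be the sum of $|\gamma_l|$ over its edges, let $B$ be the sum of its $a_i$, and let $a^*$ be the largest of them. Pairing adjacent positions gives $B\le V$. Every other $a_i$ is at most $\min(a^*,V-a^*)\le V/2$. Also $B\le a^*+(w-1)(V-a^*)$, so $a^*\le V+(V-B)/(w-2)$. Hence

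$$\sum_{i\in\text{window}}(a_i-M)^+\le w(V-M)^++\frac{V-B}{w-2}.$$

Sum over the windows and take expectations. Since $\mathbb Ef_m\ge\kappa m>0$, we get $\mathbb E\sum_i(a_i-M)^+\le\kappa m/2$. Define

$$a_i'=\max\Big\{\min(a_i,M),\;-M-\sum_{l=1}^{m-1}\gamma_l^-\Big\}.$$

Then $a_i'\le M$, $a_i'+a_j'\le c(i,j)$, and $\mathbb E\sum_ia_i'\ge\kappa m/2$. Moreover $\mathbb Ee^{-a_i'}<\infty$.

*Joining the blocks.* By (3), the variable

$$W_x=\sup_{k\ge x}(2M+\nu k-\gamma_1-\dots-\gamma_k)^+$$

has an exponential tail, and $\mathbb EW_x\to0$ as $x\to\infty$. Choose, in this order:

- an integer $x_0$ with $2\mathbb EW_{x_0}\le\kappa/16$;
- a multiple $m\ge x_0$ of $w$ with $4x_0\mathbb EW_1\le\kappa m/16$;
- a number $0<\delta\le\epsilon\mu$ with $\delta x_0\le\kappa/8$.

Partition $\mathbb Z$ into blocks of length $m$, and construct $a'$ on each block. Let

$$e_i=\sup_j\big(2M+\nu|i-j|-c(i,j)\big)^+,\tag{10}$$

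where $j$ ranges over the positions that lie in another block or satisfy $|i-j|\ge x_0$. All but $2x_0$ positions of a block have $\mathbb Ee_i\le2\mathbb EW_{x_0}$, and the others have $\mathbb Ee_i\le2\mathbb EW_1$. Thus the variables

$$\chi_i=a_i'-e_i-\delta x_0$$

have mean at least $\kappa/4$ when averaged over a block.

If $i,j$ are in one block and $0<|i-j|<x_0$, then $\chi_i+\chi_j\le c(i,j)-\delta|i-j|$. For every other pair,

$$\chi_i+\chi_j\le2M-e_i\le c(i,j)-\nu|i-j|.$$

Since $\delta\le\nu$, the inequality of Part 3 holds for all pairs, with $b_0=m$.

Average $\chi_i$ over the $m$ shifts of the partition, and call the result $\varphi_i^*$. Averaging preserves the inequalities. The $\varphi_i^*$ are identically distributed, are at most $M$, and have positive mean and an exponentially decaying lower tail. Hence $\mathbb Ee^{-s\varphi_i^*}\le1$ for some constant $s>0$.

Finally, for $b\ge m$, repeat the construction with (10) restricted to $|i-j|\le b$, and call the result $\varphi_i$. Parts 1 and 3 hold by construction. Part 2 holds because $\varphi_i\ge\varphi_i^*$. ∎

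## Appendix C: Proof of Theorem 4

A codeword with $m$ nonzero information bits pairs their $qm$ positions in consecutive order by disjoint atom paths. Its weight $w$ is therefore at least $qm/2$. The stars and atom paths form a subgraph with no vertex of degree one, and each component is itself a codeword. An ML error thus requires a connected codeword of nonpositive cost. For a given codeword, this has probability at most $Z^w$.

We first show that

$$w\ge d:=q\,(g/2-\log_2g-3).$$

This is immediate if $m\ge g$. Otherwise, fix a center. The non-backtracking walks in the subgraph that start there and have length less than $g/2$ form a tree. Follow one leg, and at each later center take the continuation whose subtree has the fewest centers. The resulting maximal walk meets at most $\log_2g+1$ further centers and has length at least $g/2-1$. It therefore has at least $g/2-\log_2g-3$ Hamiltonian edges. The $q$ legs give edge-disjoint walks, which proves the bound.

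A connected codeword is determined by a root hyperedge and a spanning tree of atom paths. In breadth-first order, the tree is specified by choosing $m-1$ of $qm$ positions, and a direction and length for each. There are at most $(eq)^m$ choices of positions, and the lengths sum to at most $w$. Let $\zeta=\epsilon/4$, and write $Z^w\le Z^{(1-2\zeta)d}\,Z^{\zeta qm/2}\,Z^{\zeta w}$. Summing over all connected codewords gives

$$\mathrm{WEP}_{\rm ML}\le nZ^{(1-2\zeta)d}\sum_{m\ge1}\Big(\frac{2eq\,Z^{\zeta q/2}}{1-Z^\zeta}\Big)^m.$$

The series is at most one for large $q$, and $(1-2\zeta)d\ge(1-\epsilon)qg/2$ for large $g$. This proves the upper bound.

For the lower bound, each braid supports a codeword of weight $q\ell$. By Cramér's theorem, its cost is negative with probability $Z^{(1+o(1))q\ell}$. These events are independent, and we conclude as in Theorem 2. ∎
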